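# Differential Stability of Discrete Optimal Control Problems with Definable Data: Exact Formulas without Qualification Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal value function $V$ of a finite-dimensional parametric discrete optimal control problem with linear state equations, lower semicontinuous costs and closed constraint sets. For nonconvex nondifferentiable costs, An, Huong and Xu obtained upper estimates for the regular and limiting subdifferentials of $V$. We prove equalities under two assumptions: the data are definable in an o-minimal structure (for instance, semialgebraic), and the optimal value is locally lower semicontinuous and attained. The regular subdifferential is then an intersection of half-spaces determined by the solutions, optimal or not, of an adjoint system at nearby parameters. The limiting subdifferential is the outer limit of these intersections. The adjoint system is taken in an asymptotic form, which reduces to the ordinary one for locally Lipschitzian costs. No qualification condition, lower regularity, convexity or Lipschitzian selection of solutions is needed. An equivalent test uses finitely many functions of one variable and also characterizes proximal subgradients. Without definability, the intersection remains a lower estimate for the regular subdifferential, and this estimate can be strict.

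**Keywords** Parametric discrete optimal control · Optimal value function · Adjoint system · Exact subdifferential formula · O-minimal structure

**Mathematics Subject Classification** 49J53 · 49K40 · 90C26 · 90C31 · 93C55 · 03C64

## 1 Introduction

A discrete optimal control problem describes a system steered by finitely many successive decisions, as in inventory management or economic planning. Demands, prices and disturbances enter the model as a parameter $w$, and one wants to know how the optimal value $V(w)$ responds when $w$ leaves a nominal value $\bar w$. As $V$ is often nondifferentiable, the answer is sought in terms of subdifferentials.

The usual approach is to view the control problem as a mathematical program and apply subdifferential rules for marginal functions, such as those in [17] and [20, Thm. 10.13]. For differentiable costs, Kien et al. [14], Chieu and Yao [10], and Toan and Yao [21] showed in this way that subgradients of $V$ solve an adjoint system. They obtained the converse when the solution map has a local upper Lipschitzian selection. Convex problems were treated by An and Toan [2]. An, Huong and Xu [1, Thms. 7 and 8] extended the upper estimates to nonconvex nondifferentiable costs. They assume lower regular costs, convex constraint sets and two qualification conditions, (A1) and (A2). Their estimate for the limiting subdifferential also uses inner semicontinuity of the solution map.

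These estimates can be strict (Example 1) and can fail without (A2) (Example 2). The refinements of Bai and Ye [4] and of Mao and Ye [16] give upper estimates for directional subdifferentials. Exact results for nonconvex programs usually require stability of solutions, uniqueness of multipliers or second-order conditions; see [8, Chap. 4]. For definable programs with locally Lipschitzian objectives, Bolte, Pauwels and Traoré [7], continuing [18], proved under Robinson's qualification condition that the adjoint formula at global solutions defines a conservative field. It therefore gives the gradient of $V$ almost everywhere. At the remaining parameters it may produce vectors that are not subgradients [7, Example 2.7].

Motivated by [1] and [7], this paper determines the subdifferentials exactly for definable problems, including at these exceptional parameters. The result is simplest for locally Lipschitzian costs and compact constraint sets. Consider sequences of solutions of the adjoint system whose parameters $w^j\ne\bar w$ tend to $\bar w$ and whose costs tend to $V(\bar w)$. Let $v^{*j}$ be the candidate subgradients they produce, and let $D_0(\bar w)$ be the set of limits of the pairs $\big((w^j-\bar w)/\|w^j-\bar w\|,\,v^{*j}\big)$. Then

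$$\widehat\partial V(\bar w)=\{w^*\mid \langle w^*,d\rangle\le\langle v^*,d\rangle\ \text{ for all }(d,v^*)\in D_0(\bar w)\}.\tag{1.1}$$

The processes involved need not be optimal, even locally. The only global information in (1.1) is the number $V(\bar w)$.

Our main result, Theorem 5, gives such a formula for all definable lower semicontinuous costs and definable closed sets, with no qualification condition, provided that the optimal value is locally lower semicontinuous and attained. State constraints and finite control sets are allowed. Theorem 4 treats data that need not be definable. It contains the estimates of [1, Thms. 7 and 8] and, under the same proviso, adds a lower estimate.

Section 2 formulates the problem and collects the tools. Sections 3 and 4 study abstract optimization problems, first in general and then with definable data. Section 5 returns to the control problem. Examples and concluding remarks occupy Sections 6 and 7.

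All spaces are finite-dimensional Euclidean spaces. We abbreviate "lower semicontinuous" to lsc, write $r_+=\max\{r,0\}$, and set $\inf\emptyset=\min\emptyset=+\infty$.

## 2 Preliminaries

We first rewrite the control problem as an equality constrained program and then recall some variational analysis and o-minimal geometry.

### 2.1 Problem Formulation

Let $X_0,\dots,X_N$ be state spaces. For $k=0,\dots,N-1$, let $U_k$ and $W_k$ be control and parameter spaces. Denote the corresponding products by $X$, $U$ and $W$. The data are:

- nonempty closed sets $C\subset X_0$ and $\Omega_k\subset U_k$;
- linear operators $A_k:X_k\to X_{k+1}$, $B_k:U_k\to X_{k+1}$ and $T_k:W_k\to X_{k+1}$;
- lsc functions $h_k:W_k\times X_k\times U_k\to\mathbb R\cup\{+\infty\}$ and $h_N:X_N\to\mathbb R\cup\{+\infty\}$.

Write $y_k=(w_k,x_k,u_k)$ for $k<N$ and $y_N=x_N$. Given $w\in W$, the problem is to minimize

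$$f(w,x,u)=\sum_{k=0}^N h_k(y_k)\tag{2.1}$$

subject to

$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad k=0,\dots,N-1,\tag{2.2}$$

$$(x_0,u)\in K:=C\times\Omega_0\times\dots\times\Omega_{N-1}.\tag{2.3}$$

Its optimal value is $V(w)$. Its solution set $S(w)$ consists of the feasible pairs whose cost is finite and equal to $V(w)$.

Introduce a copy $c$ of $(x_0,u)$, put $z=(x,u,c)$, and let $\delta_K$ be the indicator function of $K$. With

$$\begin{aligned}\varphi(w,z)&=f(w,x,u)+\delta_K(c),\\ g(w,z)&=\big((x_{k+1}-A_kx_k-B_ku_k-T_kw_k)_{k<N},\ c-(x_0,u)\big),\end{aligned}\tag{2.4}$$

we have

$$V(w)=\inf\{\varphi(w,z)\mid g(w,z)=0\}.\tag{2.5}$$

### 2.2 Auxiliary Concepts

Let $F$ be an extended-real-valued function that is finite at $\bar y$. Its *regular subdifferential* $\widehat\partial F(\bar y)$ is the set of all $\xi$ with

$$F(y)\ge F(\bar y)+\langle\xi,y-\bar y\rangle-o(\|y-\bar y\|).$$

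If the remainder can be taken to be $O(\|y-\bar y\|^2)$, then $\xi$ is a *proximal subgradient*. The notation $y\xrightarrow{F}\bar y$ means $y\to\bar y$ and $F(y)\to F(\bar y)$. The *limiting subdifferential*

$$\partial F(\bar y)=\operatorname*{Lim\,sup}_{y\xrightarrow{F}\bar y}\widehat\partial F(y)$$

consists of the limits of vectors $\xi^j\in\widehat\partial F(y^j)$ with $y^j\xrightarrow{F}\bar y$. The *singular subdifferential* $\partial^\infty F(\bar y)$ consists of the limits of $r_j\xi^j$, with $\xi^j$ as before and $r_j\downarrow0$. These sets are empty where $F$ is infinite. The function is *lower regular* at $\bar y$ if $\widehat\partial F(\bar y)=\partial F(\bar y)$. Normal cones are defined by $\widehat N(\cdot,K)=\widehat\partial\delta_K$ and $N(\cdot,K)=\partial\delta_K$.

We use three standard facts from [20, Chaps. 8–10].

- If $\psi$ is $C^1$ and $F-\psi$ has a local minimum at $\bar y$, then $\nabla\psi(\bar y)\in\widehat\partial F(\bar y)$ (Fermat's rule).
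- Every $\xi\in\widehat\partial F(\bar y)$ equals $\nabla\psi(\bar y)$ for a $C^1$ function with $\psi\le F$ near $\bar y$ and $\psi(\bar y)=F(\bar y)$ [20, Prop. 8.5].
- If $F$ is Lipschitzian near $\bar y$, then $\partial^\infty F(\bar y)=\{0\}$, and the Lipschitz constant bounds $\partial F(\bar y)$.

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$ that contains all semialgebraic sets and is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. We fix one such structure. Its members, and the maps whose graphs belong to it, are called *definable*. The semialgebraic sets form one example, and a larger one contains the exponential function.

Sets described by first-order formulas over definable sets are definable. This covers infima, limits, derivatives and subdifferentials of definable functions. We need the following results from [12, Sect. 4].

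**(O1) Monotonicity.** After finitely many points are removed from its domain, a definable function on an interval is $C^1$, and constant or strictly monotone, on each remaining subinterval. In particular, its one-sided limits exist in $[-\infty,+\infty]$.

**(O2) Cell decomposition.** Let finitely many definable subsets of $\mathbb R^2$ and definable maps on them be given. Then $\mathbb R$ splits into finitely many points and open intervals with the following property. Over each open interval $J$, finitely many disjoint graphs of definable $C^1$ functions divide $J\times\mathbb R$ into open bands. Each given set meets $J\times\mathbb R$ in a union of these graphs and bands, and each given map is $C^1$ on every band in its domain.

**(O3) Choice.** A definable multifunction with nonempty values has a definable selection.

**(O4) Curve selection.** Every point in the closure of a definable set is the limit, as $s\downarrow0$, of a definable curve in that set.

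If countably many definable sets cover an interval, then one of them is infinite and hence contains an interval.

## 3 Parametric Optimization Problems with Lower Semicontinuous Objectives

In this section and the next, $\varphi:W\times Z\to\mathbb R\cup\{+\infty\}$ is any lsc function, $g:W\times Z\to E$ is any $C^1$ map, and $V$ is given by (2.5). We fix $\bar w$ with $V(\bar w)$ finite. A point $y=(w,z)$ is *admissible* if $g(y)=0$ and $\varphi(y)<\infty$. The set $S(w)$ consists of those $z$ for which $(w,z)$ is admissible and $\varphi(w,z)=V(w)$.

Lagrange multipliers need not exist, so we use asymptotic ones. Let $\Theta$ be the set of triples $\theta=(\hat y,\xi,p)$ with $\xi\in\widehat\partial\varphi(\hat y)$ and $p\in E$. For admissible $y$ and $v^*\in W$, put

$$e(y,v^*,\theta)=\|\hat y-y\|+|\varphi(\hat y)-\varphi(y)|+\|\xi-\nabla g(\hat y)^*p-(v^*,0)\|+\|p\|\,\|g(\hat y)\|,$$

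$$\Lambda(y)=\Big\{v^*\in W\ \Big|\ \inf_{\theta\in\Theta}e(y,v^*,\theta)=0\Big\}.\tag{3.1}$$

We call $(w,z,v^*)$ an *extremal* if $(w,z)$ is admissible and $v^*\in\Lambda(w,z)$.

The last term of $e$ is borrowed from fuzzy sum rules [9, Chap. 3] and complementary approximate KKT conditions [3]. The next theorem follows from the penalty argument customary in that literature. As in [1], the map $S$ is *$V$-inner semicontinuous* at $(\bar w,\bar z)$ if, whenever $w^j\xrightarrow{V}\bar w$, some sequence $z^j\in S(w^j)$ has $\bar z$ as a cluster point.

**Theorem 1** *Let $\bar z\in S(\bar w)$. Then $\widehat\partial V(\bar w)\subset\Lambda(\bar w,\bar z)$. If $S$ is $V$-inner semicontinuous at $(\bar w,\bar z)$, then also $\partial V(\bar w)\subset\Lambda(\bar w,\bar z)$.*

*Proof* Put $\bar y=(\bar w,\bar z)$ and let $w^*\in\widehat\partial V(\bar w)$. Choose a $C^1$ function $\psi\le V$ near $\bar w$ with $\psi(\bar w)=V(\bar w)$ and $\nabla\psi(\bar w)=w^*$. On a small closed ball centered at $\bar y$, the function

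$$\varphi(y)-\psi(w)+\|y-\bar y\|^2+j\|g(y)\|^2$$

has a minimizer $y^j=(w^j,z^j)$. Comparison with $\bar y$ gives

$$\varphi(y^j)-\psi(w^j)+\|y^j-\bar y\|^2+j\|g(y^j)\|^2\le0.\tag{3.2}$$

Since $\varphi-\psi$ is bounded below on the ball, $g(y^j)\to0$. By lower semicontinuity, every cluster point $y=(w,z)$ is admissible and satisfies $\varphi(y)-\psi(w)+\|y-\bar y\|^2\le0$. But $\varphi(y)\ge V(w)\ge\psi(w)$, so $y=\bar y$.

Thus $y^j\to\bar y$ and $\liminf_j\,[\varphi(y^j)-\psi(w^j)]\ge0$. Now (3.2) yields $\varphi(y^j)\to\varphi(\bar y)$ and $j\|g(y^j)\|^2\to0$. Put $p^j=-2jg(y^j)$. For large $j$, Fermat's rule gives

$$\xi^j:=(\nabla\psi(w^j),0)-2(y^j-\bar y)+\nabla g(y^j)^*p^j\in\widehat\partial\varphi(y^j).$$

Hence $e(\bar y,w^*,(y^j,\xi^j,p^j))\to0$, which proves the first assertion.

For the second, let $w^*$ be the limit of $w^{*j}\in\widehat\partial V(w^j)$, where $w^j\xrightarrow{V}\bar w$. Along a subsequence there are $z^j\in S(w^j)$ with $z^j\to\bar z$. Then $w^{*j}\in\Lambda(w^j,z^j)$ and $\varphi(w^j,z^j)\to\varphi(\bar y)$. The infimum in (3.1) is a Lipschitzian function of $(y,\varphi(y),v^*)$, so $w^*\in\Lambda(\bar y)$. □

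We turn to lower estimates. A sequence of extremals $(w^j,z^j,v^{*j})$ is said to *approach* $\bar w$ if

$$w^j\ne\bar w,\qquad w^j\to\bar w,\qquad\varphi(w^j,z^j)\to V(\bar w).$$

Let $D(\bar w)$ be the set of all limits $(d,\pi,\pi_0)$ of

$$\left(\frac{w^j-\bar w}{\|w^j-\bar w\|},\ \frac{v^{*j}}{1+\|v^{*j}\|},\ \frac1{1+\|v^{*j}\|}\right)\tag{3.3}$$

along such sequences, and define

$$P(\bar w)=\{w^*\in W\mid\pi_0\langle w^*,d\rangle\le\langle\pi,d\rangle\ \text{ for all }(d,\pi,\pi_0)\in D(\bar w)\}.\tag{3.4}$$

To test a single vector $w^*$, fewer extremals will suffice. An extremal with $w\ne\bar w$ is *radial for $w^*$* if

$$v^*=w^*+\lambda\,\frac{w-\bar w}{\|w-\bar w\|}\qquad\text{for some }\lambda\in\mathbb R.$$

Its *radius* is $t=\|w-\bar w\|$, its *level* is $\alpha=\varphi(w,z)-\langle w^*,w-\bar w\rangle$, and its *slope* is $\lambda$.

For $q>0$, let $\ell_q(w^*)$ be the infimum of $\liminf_j\lambda_j/(q\,t_j^{q-1})$ over all sequences of radial extremals approaching $\bar w$. We compare it with

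$$m_q(w^*)=\liminf_{w\to\bar w,\ w\ne\bar w}\frac{V(w)-V(\bar w)-\langle w^*,w-\bar w\rangle}{\|w-\bar w\|^q}.$$

The vector $w^*$ is a regular subgradient exactly when $m_1(w^*)\ge0$, and a proximal subgradient exactly when $m_2(w^*)>-\infty$.

Local lower semicontinuity and attainment of the optimal value mean the following.

**(H)** There is $\delta>0$ such that $\min\{V,V(\bar w)+\delta\}$ is lsc on the ball $\|w-\bar w\|\le\delta$, and $S(w)\ne\emptyset$ for every $w$ in this ball with $V(w)<V(\bar w)+\delta$.

Condition (H) holds if, for some $\delta>0$, the admissible points with $\|w-\bar w\|\le\delta$ and $\varphi(w,z)\le V(\bar w)+\delta$ form a bounded set, because that set is then compact.

**Theorem 2** *Under (H), $\ell_q(w^*)\le m_q(w^*)$ for all $w^*\in W$ and $q>0$. Moreover, $P(\bar w)\subset\widehat\partial V(\bar w)$.*

*Proof* We may assume that $\bar w=0$ and $V(0)=0$. By (H), the function $\widetilde V=\min\{V,\delta\}$ is real-valued and lsc on the ball $\|w\|\le\delta$.

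Let $\kappa>m_q(w^*)$ be a real number. Put

$$R(w)=\widetilde V(w)-\langle w^*,w\rangle-\kappa\|w\|^q,$$

and choose $b>0$ with $R\ge-b$ on the ball. There are radii $r_j\downarrow0$ such that $R$ takes a negative value on each sphere $\|w\|=r_j$. Let $w^j$ minimize

$$R(w)+b\,r_j^{-2}\,(\|w\|-r_j)_+^2$$

over the ball. The minimum is negative. Therefore $R(w^j)<0$ and $0<t_j:=\|w^j\|<2r_j$.

The inequality $R(w^j)<0$ and lower semicontinuity at $0$ give $\widetilde V(w^j)\to0$. For large $j$ we thus have $\widetilde V(w^j)=V(w^j)$, and there is $z^j\in S(w^j)$. All terms other than $\widetilde V$ are $C^1$ near $w^j$. By Fermat's rule and the inequality $\widetilde V\le V$,

$$v^{*j}:=w^*+\lambda_j\frac{w^j}{t_j}\in\widehat\partial\widetilde V(w^j)\subset\widehat\partial V(w^j),\qquad\lambda_j=q\kappa t_j^{q-1}-2br_j^{-2}(t_j-r_j)_+.$$

By Theorem 1, the triples $(w^j,z^j,v^{*j})$ are radial extremals approaching $0$. Since $\lambda_j\le q\kappa t_j^{q-1}$, we get $\ell_q(w^*)\le\kappa$. This proves the first assertion.

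Now let $w^*\notin\widehat\partial V(0)$. Then $\ell_1(w^*)\le m_1(w^*)<0$, so there are radial extremals approaching $0$ with slopes $\lambda_j\le-\gamma<0$. For them,

$$\frac{\langle v^{*j}-w^*,w^j/t_j\rangle}{1+\|v^{*j}\|}\le-\frac{|\lambda_j|}{1+\|w^*\|+|\lambda_j|}\le-\frac{\gamma}{1+\|w^*\|+\gamma}.$$

A cluster point of the bounded sequence (3.3) therefore violates the inequality in (3.4). Hence $w^*\notin P(0)$. □

## 4 Parametric Optimization Problems with Definable Data

Throughout this section, $\varphi$ and $g$ are definable. By (3.1), so is the set of extremals.

To reverse Theorem 2, we must show that no extremal excludes a true subgradient, although an extremal may be nonoptimal and its approximate multipliers may be unbounded. The tool is a chain rule along curves of extremals. We begin with a known fact (compare [15]), whose short proof we include.

**Lemma 1** *Let $J$ be an open interval and let $\eta:J\times(0,s_0)\to\mathbb R$ be definable and $C^1$. Suppose that $\eta_0(t)=\lim_{s\downarrow0}\eta(t,s)$ is finite for every $t$. Then, for all but finitely many $t$, the derivative $\eta_0'(t)$ exists and equals $\lim_{s\downarrow0}\partial_t\eta(t,s)$.*

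*Proof* By (O1), $\eta_0$ is differentiable off a finite set, and the limit of $\partial_t\eta(t,s)$ exists in $[-\infty,+\infty]$. Suppose that this limit exceeds $\eta_0'(t)$ for infinitely many $t$, hence on an interval. That interval is covered by the countably many definable sets

$$\{t\mid\eta_0'(t)<r<\partial_t\eta(t,s)\ \text{ for all }s\in(0,s_0/n)\},\qquad r\in\mathbb Q,\ n\ge1.$$

One of them contains a segment $[t_1,t_2]$ with $t_1<t_2$. For small $s$ we then have $\eta(t_2,s)-\eta(t_1,s)\ge r(t_2-t_1)$. Letting $s\downarrow0$ contradicts the mean value theorem for $\eta_0$. The same argument applies to $-\eta$. □

The next lemma is a version, for the sets (3.1), of the chain rules for definable functions in [6] and [7].

**Lemma 2** *Let $t\mapsto(y(t),v^*(t))$, with $y(t)=(w(t),z(t))$, be a definable curve of extremals on an open interval. Then, for all but finitely many $t$,*

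$$(\varphi\circ y)'(t)=\langle v^*(t),w'(t)\rangle.\tag{4.1}$$

*Proof* Otherwise there is an open interval $J$ on which $y$ and $\varphi\circ y$ are $C^1$ and (4.1) fails everywhere. Write $e(t,\theta)$ for $e(y(t),v^*(t),\theta)$.

*Step 1: approximations whose constraint violation has a norm independent of $t$.* Let $J_0$ be the definable set of those $t\in J$ for which

$$\inf\{e(t,\theta)\mid\theta\in\Theta,\ g(\hat y)=0\}=0.$$

After shrinking $J$, either $J\subset J_0$ or $J\cap J_0=\emptyset$.

In the first case, put $\Delta=J\times(0,1)$. By (O3) there is a definable map $\theta:\Delta\to\Theta$ with $g(\hat y(t,s))=0$ and $e(t,\theta(t,s))<s$.

In the second case, define for $s>0$

$$\varepsilon(t,s)=\min\big\{1,\ \inf\{e(t,\theta)\mid\theta\in\Theta,\ \|g(\hat y)\|=s\}\big\}.$$

Fix $t\in J$ and take $\theta^j$ with $e(t,\theta^j)\to0$. The numbers $\|g(\hat y^j)\|$ tend to $0$, and they are eventually positive because $t\notin J_0$. Thus $\liminf_{s\downarrow0}\varepsilon(t,s)=0$, and by (O1) the limit is $0$. On $\Delta=\{(t,s)\in J\times(0,\infty)\mid\varepsilon(t,s)<1\}$, use (O3) to choose $\theta(t,s)$ with

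$$\|g(\hat y(t,s))\|=s,\qquad e(t,\theta(t,s))<\varepsilon(t,s)+s.$$

In both cases, every fiber of $\Delta$ over $J$ contains all small $s>0$, and the definable map $\theta=(\hat y,\xi,p)$ satisfies

$$\lim_{s\downarrow0}e(t,\theta(t,s))=0,\qquad g(\hat y(t,s))=s\,\nu(t,s),\tag{4.2}$$

where either $\nu\equiv0$ or $\|\nu\|\equiv1$.

*Step 2: differentiation in $t$.* Apply (O2) to $\Delta$, the line $s=0$, and the maps $\hat y$ and $\varphi\circ\hat y$. Over a subinterval of $J$, the band immediately above $s=0$ meets $\Delta$ and so lies in $\Delta$. Shrinking $J$ again, we obtain a rectangle $J\times(0,s_0)\subset\Delta$ on which $\hat y$ and $\varphi\circ\hat y$, and hence $\nu$, are $C^1$.

Since $\xi(t,s)\in\widehat\partial\varphi(\hat y(t,s))$, for increments $r$ of either sign we have

$$\varphi(\hat y(t+r,s))-\varphi(\hat y(t,s))\ge r\langle\xi(t,s),\partial_t\hat y(t,s)\rangle-o(|r|).$$

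Hence $\partial_t(\varphi\circ\hat y)=\langle\xi,\partial_t\hat y\rangle$. By (4.2), $\nabla g(\hat y)\,\partial_t\hat y=s\,\partial_t\nu$, and therefore

$$\partial_t(\varphi\circ\hat y)=\langle\xi-\nabla g(\hat y)^*p,\ \partial_t\hat y\rangle+s\langle p,\partial_t\nu\rangle.\tag{4.3}$$

*Step 3: passage to the limit.* As $s\downarrow0$, we have $\hat y(t,s)\to y(t)$ and $\varphi(\hat y(t,s))\to\varphi(y(t))$. The bounded map $\nu(t,\cdot)$ also converges, by (O1). Lemma 1, applied to each coordinate, provides $t\in J$ at which

$$\partial_t\hat y\to y'(t),\qquad\partial_t(\varphi\circ\hat y)\to(\varphi\circ y)'(t),$$

and $\partial_t\nu$ has a finite limit.

The last term of (4.3) vanishes if $\nu\equiv0$. Otherwise its modulus is at most $\|p\|\,\|g(\hat y)\|\,\|\partial_t\nu\|$, which tends to $0$ by (4.2). Also $\xi-\nabla g(\hat y)^*p\to(v^*(t),0)$. Thus (4.3) gives (4.1) at $t$, a contradiction. □

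The radial extremals play the role of the tangency variety in Pham's study of local minimizers [19], and the next lemma follows the idea of [19, Lem. 3.1]. That variety is defined through the subdifferential of the function under study. Here that subdifferential is the unknown, so we work with $\Lambda$ instead.

**Lemma 3** *Fix $w^*\in W$. There are $\tau>0$ and finitely many (possibly no) definable $C^1$ functions $\alpha_i:(0,\tau)\to\mathbb R$ with the following property. For every $t\in(0,\tau)$, the pairs (level, slope) of the radial extremals of radius $t$ are exactly the pairs $(\alpha_i(t),\alpha_i'(t))$.*

*Proof* Consider a definable curve of radial extremals with parameter $\sigma$. By Lemma 2, off a finite set,

$$\frac{d\alpha}{d\sigma}=\Big\langle v^*-w^*,\frac{dw}{d\sigma}\Big\rangle=\lambda\,\frac{dt}{d\sigma}.\tag{4.4}$$

Suppose that infinitely many levels occur at one radius. Then they fill an interval, and (O3) gives a curve with $\alpha=\sigma$ and $t$ constant. This contradicts (4.4).

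The definable set of pairs (radius, level) therefore has finite vertical fibers. By (O2), over some interval $(0,\tau)$ it is a finite union of graphs of definable $C^1$ functions $\alpha_i$.

Fix $i$. Suppose that for infinitely many $t$ some radial extremal of radius $t$ and level $\alpha_i(t)$ has a slope different from $\alpha_i'(t)$. Then (O3) gives a curve of such extremals with $t=\sigma$, again contradicting (4.4). Decreasing $\tau$ removes the finitely many exceptional radii. □

Put

$$I(w^*)=\{i\mid\alpha_i(0+)=V(\bar w)\},\qquad\lambda_i=\alpha_i'.\tag{4.5}$$

We call $\lambda_i$, $i\in I(w^*)$, the *slope functions* of $w^*$.

**Theorem 3** *For definable $\varphi$ and $g$, one has $\widehat\partial V(\bar w)\subset P(\bar w)$. Moreover, for every $w^*\in W$ and every rational $q>0$,*

$$m_q(w^*)\le\ell_q(w^*)=\min_{i\in I(w^*)}\ \lim_{t\downarrow0}\frac{\lambda_i(t)}{q\,t^{q-1}}.\tag{4.6}$$

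*Proof* Let $w^*\notin P(\bar w)$. Choose $(d,\pi,\pi_0)\in D(\bar w)$ with $\langle\pi-\pi_0w^*,d\rangle=-2\gamma<0$. To each extremal with $w\ne\bar w$, associate the tuple formed by $\|w-\bar w\|$, the cost $\varphi(w,z)$, and the three entries of (3.3). These tuples form a definable set whose closure contains $(0,V(\bar w),d,\pi,\pi_0)$.

By (O4), a definable curve of tuples tends to this point. Its first coordinate is positive and tends to $0$, so by (O1) it can serve as the parameter $t$. By (O3), the curve comes from a definable curve of extremals $(w(t),z(t),v^*(t))$.

We have $(w(t)-\bar w)/t\to d$. Each coordinate of $w'(t)$ has a limit by (O1), so l'Hôpital's rule gives $w'(t)\to d$. Put

$$\beta(t)=\varphi(w(t),z(t))-V(\bar w)-\langle w^*,w(t)-\bar w\rangle.$$

This function is $C^1$ for small $t$, and $\beta(0+)=0$. By Lemma 2,

$$\frac{\beta'(t)}{1+\|v^*(t)\|}=\Big\langle\frac{v^*(t)-w^*}{1+\|v^*(t)\|},\,w'(t)\Big\rangle\longrightarrow-2\gamma.$$

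Hence $\beta'(t)\le-\gamma$ and $\beta(t)\le-\gamma t$ for small $t$. Since $V(w(t))\le\varphi(w(t),z(t))$, we obtain $m_1(w^*)\le-\gamma$. Thus $w^*\notin\widehat\partial V(\bar w)$.

The limits in (4.6) exist by (O1), because $t^{q-1}$ is semialgebraic. A sequence of radial extremals approaches $\bar w$ exactly when its radii tend to $0$ and its levels tend to $V(\bar w)$. By Lemma 3, such a sequence eventually uses only indices in $I(w^*)$, and each of these indices yields such a sequence. This proves the equality in (4.6).

Finally, let $i\in I(w^*)$. For every small $t$ there is $w$ with $\|w-\bar w\|=t$ and $V(w)-\langle w^*,w-\bar w\rangle\le\alpha_i(t)$. By l'Hôpital's rule,

$$m_q(w^*)\le\lim_{t\downarrow0}\frac{\alpha_i(t)-V(\bar w)}{t^q}=\lim_{t\downarrow0}\frac{\lambda_i(t)}{q\,t^{q-1}}.\qquad\square$$

## 5 Differential Stability of Parametric Discrete Optimal Control Problems

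We now take $\varphi$ and $g$ from (2.4). Admissible points are identified with *admissible processes* $(w,x,u)$, that is, triples of finite cost satisfying (2.2) and (2.3).

Let $v^*\in W$, $p=(p_1,\dots,p_N)\in X_1\times\dots\times X_N$ and $c^*=(x_0^*,u_0^*,\dots,u_{N-1}^*)\in X_0\times U$. Put $p_0=-x_0^*$ and

$$\begin{aligned}\zeta_k(v^*,p,c^*)&=\big(v_k^*-T_k^*p_{k+1},\ p_k-A_k^*p_{k+1},\ -u_k^*-B_k^*p_{k+1}\big),\qquad k<N,\\ \zeta_N(v^*,p,c^*)&=p_N.\end{aligned}$$

The *adjoint system* at an admissible process is

$$\zeta_k(v^*,p,c^*)\in\partial h_k(y_k)\quad(k=0,\dots,N),\qquad c^*\in N((x_0,u),K).\tag{5.1}$$

Grouped according to the variables $y_0,\dots,y_N,c$, the vector $(v^*,0)+\nabla g^*(p,c^*)$ equals $(\zeta_0,\dots,\zeta_N,c^*)$. The function $\varphi$ is a sum of lsc functions of these disjoint groups of variables. Hence its regular subdifferential is the product of theirs, and its values converge along a convergent sequence exactly when those of each summand do.

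Consequently, $v^*\in\Lambda(w,x,u)$ if and only if the following *asymptotic adjoint system* holds. There are $y_k^j\xrightarrow{h_k}y_k$, points $c^j\in K$ tending to $(x_0,u)$, and multipliers $(p^j,c^{*j})$ such that

$$\begin{cases}\operatorname{dist}\big(\zeta_k(v^*,p^j,c^{*j}),\ \widehat\partial h_k(y_k^j)\big)\to0,\qquad k=0,\dots,N,\\ \operatorname{dist}\big(c^{*j},\ \widehat N(c^j,K)\big)\to0,\\ \|(p^j,c^{*j})\|\ \|g(w^j,x^j,u^j,c^j)\|\to0.\end{cases}\tag{5.2}$$

From now on, the sets $D(\bar w)$ and $P(\bar w)$ and the slope functions are formed from the solutions of (5.2). Note that (H) holds whenever $V(\bar w)$ is finite and $K$ is compact, since (2.2) then bounds the states for $w$ near $\bar w$.

### 5.1 General Case

The two adjoint systems agree under the condition

**(Q)** if $\zeta_k(0,p,c^*)\in\partial^\infty h_k(y_k)$ for all $k$ and $c^*\in N((x_0,u),K)$, then $(p,c^*)=0$.

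**Lemma 4** *Let $(w,x,u)$ be admissible. Every $v^*$ for which (5.1) is solvable belongs to $\Lambda(w,x,u)$. The converse holds under (Q), and in particular when each $h_k$ is Lipschitzian near $y_k$.*

*Proof* Given a solution of (5.1), approximate its limiting subgradients and normal by regular ones, and keep $(p,c^*)$ fixed. This gives (5.2).

Conversely, assume (5.2) and (Q). If the multipliers were unbounded, we could divide by their norms and pass to a subsequence. The limit would be a unit vector satisfying the premise of (Q), which is impossible. So the multipliers have a cluster point, and it solves (5.1).

Finally, the equations $\zeta_k(0,p,c^*)=0$, $k=0,\dots,N$, give successively $p_N=0,\dots,p_0=0$ and then $c^*=0$. Hence (Q) holds when all the singular subdifferentials equal $\{0\}$. □

**Theorem 4** *Let the optimal value function $V$ of (2.1)–(2.3) be finite at $\bar w$.*

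*(i) Let $(\bar x,\bar u)\in S(\bar w)$. Every $v^*\in\widehat\partial V(\bar w)$ satisfies (5.2) at $(\bar w,\bar x,\bar u)$. So does every $v^*\in\partial V(\bar w)$ if $S$ is $V$-inner semicontinuous there. Under (Q) at this process, (5.2) can be replaced by (5.1).*

*(ii) Under (H), $P(\bar w)\subset\widehat\partial V(\bar w)$.*

*Proof* Apply Theorems 1 and 2 to (2.4), and use Lemma 4. □

**Remark 1** Part (i) contains [1, Thms. 7 and 8]. We read lower semicontinuity there as holding near the reference process, as the sum rules used in [1] require. This is also all that the proof of (i) uses.

Condition (A2) of [1] says that singular subgradients of the stage costs, viewed as functions of $(w,x,u)$, and a normal to the set defined by (2.2)–(2.3) can sum to zero only if they all vanish. For convex $K$, this implies (Q). Indeed, every triple satisfying (2.2) obeys

$$\sum_{k=0}^N\langle\zeta_k(0,p,c^*),y_k\rangle=-\langle c^*,(x_0,u)\rangle.$$

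Under the premise of (Q), the vector $-(\zeta_0,\dots,\zeta_N)$ is therefore normal to that convex set. By (A2), all $\zeta_k$ vanish, and hence $(p,c^*)=0$.

For lower regular costs, each component of a subgradient in (5.1) is a partial regular subgradient. This gives system (5.6) of [1], with $\tilde x_k^*=p_k$. Condition (A1) is not used. Since $K$ need only be closed, part (i) also covers the normally regular sets proposed for further study in [1, Sect. 7].

### 5.2 Definable Case

We now state the main result. It assumes neither (Q) nor any other qualification condition.

**Theorem 5** *Let the lsc costs $h_k$ and the closed sets $C$ and $\Omega_k$ be definable in one o-minimal structure. Suppose that $V(\bar w)$ is finite and that (H) holds. Then*

$$\widehat\partial V(\bar w)=P(\bar w)=\bigcap_{(d,\pi,\pi_0)\in D(\bar w)}\{w^*\mid\pi_0\langle w^*,d\rangle\le\langle\pi,d\rangle\},\tag{5.3}$$

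$$\partial V(\bar w)=\operatorname*{Lim\,sup}_{w\xrightarrow{V}\bar w}P(w).\tag{5.4}$$

*Furthermore, each $w^*\in W$ has finitely many slope functions $\lambda_i$, and for every rational $q>0$,*

$$\liminf_{w\to\bar w,\ w\ne\bar w}\frac{V(w)-V(\bar w)-\langle w^*,w-\bar w\rangle}{\|w-\bar w\|^q}=\min_{i\in I(w^*)}\ \lim_{t\downarrow0}\frac{\lambda_i(t)}{q\,t^{q-1}}.\tag{5.5}$$

*In particular:*

*(a) $w^*\in\widehat\partial V(\bar w)$ if and only if $\lambda_i(0+)\ge0$ for all $i\in I(w^*)$;*

*(b) $w^*$ is a proximal subgradient of $V$ at $\bar w$ if and only if $\lim_{t\downarrow0}\lambda_i(t)/t>-\infty$ for all $i\in I(w^*)$.*

*Proof* The maps in (2.4) are definable. Theorem 2 gives $P(\bar w)\subset\widehat\partial V(\bar w)$ and $\ell_q\le m_q$. Theorem 3 gives the reverse relations and the formula for $\ell_q$, in which the index set is finite by Lemma 3. This proves (5.3) and (5.5). Taking $q=1$ and $q=2$ yields (a) and (b).

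Let $\delta$ be as in (H). If $\|w-\bar w\|<\delta$ and $V(w)<V(\bar w)+\delta$, then $V(w)$ is finite and (H) holds at $w$ with a smaller constant. Thus $\widehat\partial V(w)=P(w)$ at all these points, and (5.4) follows from the definition of $\partial V(\bar w)$. □

**Corollary 1** *Let the costs be real-valued, locally Lipschitzian and definable, and let $C$ and the sets $\Omega_k$ be compact and definable. Then (1.1) holds at every $\bar w\in W$, with $D_0(\bar w)$ formed from the solutions of the ordinary adjoint system (5.1).*

*Proof* By compactness, $V(\bar w)$ is finite and (H) holds. By Lemma 4, the extremals are given by (5.1). For $w$ near $\bar w$, all admissible processes lie in one compact set, on which the subgradients of the costs are bounded. Backward recursion in (5.1) bounds $p$ and then $v^*$. Hence $D(\bar w)$ consists of the triples

$$\Big(d,\ \frac{v^*}{1+\|v^*\|},\ \frac1{1+\|v^*\|}\Big),\qquad(d,v^*)\in D_0(\bar w),$$

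and (5.3) becomes (1.1). □

**Remark 2** The equalities in [10, 14, 21] require differentiable costs and an upper Lipschitzian selection of $S$. The adjoint characterization in [1, Thm. 10] requires convex data and costs differentiable at the reference process. For definable problems satisfying (H), Theorem 5 needs none of these assumptions.

**Remark 3** Under the hypotheses of [7], one can compute directional derivatives of a semialgebraic value function by combining conservativity with the semismoothness theorem of [11]. That route uses Lipschitzian data, a qualification condition and global solutions of the perturbed problems. Formula (5.3) uses none of them and allows $V$ to be discontinuous. The curve argument in Theorem 3 is in the spirit of the semismoothness of tame functions [5]. The normalization in (3.3) is like that in the semismooth* property of [13].

## 6 Illustrative Examples

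In all the examples, $N=1$, $C=\{0\}$ and $\bar w=0$, and we write $w,u$ for $w_0,u_0$. The $x_0$-component of (5.1) imposes no restriction. The first example satisfies all the hypotheses of [1, Thms. 7 and 8].

**Example 1** Let all spaces be $\mathbb R$, and let

$$\Omega_0=[-\tfrac14,\tfrac14],\qquad x_1=u+w,\qquad h_0=|w-u^4|,\qquad h_1=\tfrac12x_1^4+x_1^5.$$

At $w=0$ the only optimal control is $u=0$, and $V(0)=0$. The estimate of [1] is $\widehat\partial V(0)\subset[-1,1]$.

Along extremals approaching $0$ we have $u\to0$, so (5.1) reads

$$p_1=2x_1^3+5x_1^4=4u^3\mu,\qquad v^*=\mu+p_1,\qquad\mu\in\partial|\cdot|(w-u^4).$$

In particular, $p_1\to0$. There are three cases.

- If $w<0$, then $\mu=-1$. Such extremals exist, because $4u^3+2(u+w)^3+5(u+w)^4$ changes sign between $u=0$ and $u=-w$. They give the pair $(d,v^*)=(-1,-1)$.
- If $w>u^4$, then $\mu=1$, and the only possible pair is $(1,1)$.
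- If $0<w\le u^4$, then $x_1/u\to1$, so $\mu\to\frac12$. Such extremals exist with $u=w^{1/4}$. They give the pair $(1,\frac12)$.

Corollary 1 yields

$$\widehat\partial V(0)=[-1,\tfrac12],$$

and no perturbed problem had to be solved.

The solution map has no upper Lipschitzian selection here. Indeed, for $w\downarrow0$, controls $u=O(w)$ cost $w+o(w)$, whereas $u=w^{1/4}$ costs $w/2+o(w)$.

In the next example the ordinary adjoint system misses true subgradients.

**Example 2** Let $W_0=\mathbb R$ and let the other spaces be $\mathbb R^2$. Put

$$\Omega_0=\{(a,b)\mid a^2\le b\le1\},\qquad x_1=u+(w,0),\qquad h_0=0,\qquad h_1(r,s)=|r|+2\sqrt{s_+}.$$

The cost $|w+a|+2\sqrt b$ is minimized only at $u=0$, so $V(w)=|w|$. At $u=0$, system (5.1) requires $-p_1\in\{0\}\times(-\infty,0]$ and hence $v^*=0$. Thus the conclusion of [1, Thm. 7] fails at $\bar w=0$, although all its hypotheses except (A2) hold.

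In contrast, (5.2) at $u=0$ gives exactly $v^*\in\partial|\cdot|(w)$. Necessity follows from the first coordinates of $\zeta_0$ and $\zeta_1$. Conversely, for such $v^*$, put $a_j=-v^*/(2j)$ and take

$$u^j=(a_j,a_j^2),\quad x_0^j=0,\quad c^j=(0,u^j),\quad w^j=w-a_j,\quad x_1^j=(w,0),$$

$$p_1^j=(v^*,j),\qquad c^{*j}=(0,-p_1^j).$$

The distances in (5.2) vanish, and the product in its last line is $O(1/j)$.

There are no extremals with $0<b<1$. Lemma 4 applies at such processes and gives $p_1=(\mu,b^{-1/2})$ with $|\mu|\le1$, whereas $-p_1\in N(u,\Omega_0)$ forces $|\mu|=2$.

Therefore $D(0)=\{(1,\frac12,\frac12),(-1,-\frac12,\frac12)\}$, and (5.3) gives the correct set $[-1,1]$.

The last example shows that neither definability nor (H) can be deleted from Theorem 5.

**Example 3** Let all spaces be $\mathbb R$, with $x_1=u$ and $h_1=0$.

(a) Let $\Omega_0=[-1,1]$ and $h_0=\max\{w,\psi(u)-w\}$, where $\psi(u)=e^{-1/u^2}\sin^2(1/u)$ and $\psi(0)=0$. This cost is the maximum of two $C^\infty$ functions, (H) holds, and $V(w)=|w|$.

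Choose local maximizers $u^j\to0$ of $\psi$ with $\psi(u^j)>0$, and put $w^j=\psi(u^j)/4$. Near $(w^j,u^j)$ the cost equals $\psi(u)-w$. We thus obtain extremals approaching $0$ with $w^j>0$ and $v^{*j}=-1$. Hence $P(0)\subset(-\infty,-1]$, while $\widehat\partial V(0)=[-1,1]$.

(b) Let $\Omega_0=\mathbb R$ and $h_0=e^u-|w|$. The data are definable in a structure containing the exponential function, but the infimum $V(w)=-|w|$ is never attained. By Lemma 4 there are no extremals. Hence $P(0)=\mathbb R$, while $\widehat\partial V(0)=\emptyset$.

## 7 Concluding Remarks

For definable discrete optimal control problems satisfying (H), the asymptotic adjoint system at nearby parameters determines the regular and proximal subgradients of the optimal value function exactly, with no qualification condition. For general lsc data it gives an upper estimate at every solution and, under (H), a lower estimate. Sections 3 and 4 allow a nonlinear map $g$, so Theorems 1–3 also apply to $C^1$ state equations, which must be definable for Theorem 3.

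Two questions remain. Formula (5.4) uses the values $V(w)$ at nearby parameters, whereas (5.3) uses only $V(\bar w)$; a description of $\partial V(\bar w)$ as direct as (5.3) would be useful. Also, Example 3(b) suggests that removing (H) will require a notion of extremals at infinity.

## References

1. An, D.T.V., Huong, V.T., Xu, H.K.: Differential stability of discrete optimal control problems with possibly nondifferentiable costs. Manuscript
2. An, D.T.V., Toan, N.T.: Differential stability of convex discrete optimal control problems. Acta Math. Vietnam. **43**, 201–217 (2018)
3. Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**, 3533–3554 (2010)
4. Bai, K., Ye, J.J.: Directional subdifferential of the value function. arXiv:2211.12597 (2022)
5. Bolte, J., Daniilidis, A., Lewis, A.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
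6. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**, 556–572 (2007)
7. Bolte, J., Pauwels, E., Traoré, C.: The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503 (2026)
8. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
9. Borwein, J.M., Zhu, Q.J.: Techniques of Variational Analysis. Springer, New York (2005)
10. Chieu, N.H., Yao, J.-C.: Subgradients of the optimal value function in a parametric discrete optimal control problem. J. Ind. Manag. Optim. **6**, 401–410 (2010)
11. Davis, D., Drusvyatskiy, D.: Conservative and semismooth derivatives are equivalent for semialgebraic maps. Set-Valued Var. Anal. **30**, 453–463 (2022)
12. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
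13. Gfrerer, H., Outrata, J.V.: On a semismooth* Newton method for solving generalized equations. SIAM J. Optim. **31**, 489–517 (2021)
14. Kien, B.T., Liou, Y.C., Wong, N.-C., Yao, J.-C.: Subgradients of value functions in parametric dynamic programming. European J. Oper. Res. **193**, 12–22 (2009)
15. Loi, T.L.: Verdier and strict Thom stratifications in o-minimal structures. Illinois J. Math. **42**, 347–356 (1998)
16. Mao, W., Ye, J.J.: Directional subdifferentials of the value function in Asplund spaces. arXiv:2608.20241 (2026)
17. Mordukhovich, B.S., Nam, N.M., Yen, N.D.: Subgradients of marginal functions in parametric mathematical programming. Math. Program. **116**, 369–396 (2009)
18. Pauwels, E.: Conservative parametric optimality and the ridge method for tame min-max problems. Set-Valued Var. Anal. **31** (2023)
19. Pham, T.-S.: Local minimizers of semi-algebraic functions from the viewpoint of tangencies. SIAM J. Optim. **30**, 1777–1794 (2020); arXiv:1901.01698
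20. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
21. Toan, N.T., Yao, J.-C.: Mordukhovich subgradients of the value function to a parametric discrete optimal control problem. J. Global Optim. **58**, 595–612 (2014)
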